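\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Conj}{\mathrm{Conj}}
\newcommand{\Rest}{\mathrm{Rest}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\tconj}{t_1^{\mathrm{conj}}}
\newcommand{\bt}{\mathbf{t}}

\title{A Short Derivation of the Cut Locus and Optimal Synthesis\\
in the Sub-Riemannian Problem on SH(2)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cut time, the cut locus and the optimal synthesis in the left-invariant sub-Riemannian problem on the Lie group $\mathrm{SH}(2)$ were found by Butt, Sachkov and Bhatti. We give a short proof of their theorems. A sharp length inequality, modelled on Schmidt's proof of the isoperimetric inequality, shows directly that an oscillating geodesic is optimal during one full period. The cut time, the cut locus and the number of minimizers follow. The statements on conjugate points and on the diffeomorphic properties of the exponential mapping are then deduced with the classical Jacobi condition.
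\end{abstract}

\section{Introduction}

This work concerns the sub-Riemannian problem on the group $\mathrm{SH}(2)$ of motions of the pseudo-Euclidean plane. Butt, Sachkov and Bhatti solved it in three papers. The geodesics are governed by a pendulum, and were expressed in Jacobi elliptic functions in \cite{BSB1}. Maxwell times and bounds on conjugate times were obtained in \cite{BSB2}. Finally, it was proved in \cite{BSB3} that the cut time is the period of the pendulum, extended by continuity to the critical energies, and the cut locus and the optimal synthesis were described. That proof applies Hadamard's global diffeomorphism theorem. It needs the Jacobian of the exponential mapping, a homotopy argument to exclude conjugate points, asymptotic estimates for properness, and a decomposition of the remaining boundary set into forty strata.

We prove the same results by comparing a geodesic with an arbitrary competing curve. A generic geodesic oscillates between two planes $z=\mathrm{const}$ and is calibrated in the slab between them. A competitor may leave this slab, so we use the calibration of \emph{the competitor's own slab}. When the geodesic makes one full oscillation, the resulting bound depends only on the width of that slab, and one differentiation shows that its minimum is the length of the geodesic (Proposition~\ref{prop:main}). No Jacobi elliptic functions, a priori bounds on conjugate times, or properness estimates are needed. We keep much of the notation of \cite{BSB1,BSB2,BSB3}, but use none of their results.

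Several ideas come from earlier work. Fitting the comparison object to the width of the competitor is the device of Schmidt's proof of the isoperimetric inequality \cite{Sch}, see \cite[\S1-7]{dC}. Calibrations in a slab were used on jet spaces by Bravo-Doddoli and Montgomery \cite{BM}, who treat the geodesics leaving the slab by a separate analysis. The closest work apart from \cite{BSB3} is that of Coiculescu and Schwartz \cite{CS} on the Riemannian geometry Sol of the same group. We follow them in proving optimality for full periods first and obtaining shorter arcs by restriction. Our upper bound on the cut time and Proposition~\ref{prop:conj}(1) also have counterparts in their Section~2. Their proof of optimality is different: it locates the endpoints of the shorter geodesics by studying a nonlinear differential equation. The description of geodesics by mean height, amplitude and drift is used for Sol by Troyanov \cite{Tr}, building on Grayson's thesis. Our contribution is the length inequality, which replaces the hard part of the argument.

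Section~2 states the problem and the general facts that we quote. The cut time is computed in Section~3. Section~4 derives the cut locus, the structure of the exponential mapping and the optimal synthesis, and Section~5 is a brief conclusion.

\section{Previous Work}

\subsection{Problem Statement}

On $M=\mathrm{SH}(2)\cong\mathbb{R}^3$, with points $q=(x,y,z)$ and square-integrable controls $(u_1,u_2)$, consider the problem
\begin{gather}
\dot x=u_1\cosh z,\qquad \dot y=u_1\sinh z,\qquad \dot z=u_2,\label{eq:sys}\\
q(0)=q_0=(0,0,0),\qquad q(t_1)=q_1,\qquad
l=\int_0^{t_1}\sqrt{u_1^2+u_2^2}\,dt\to\min.\label{eq:cost}
\end{gather}
Solutions of \eqref{eq:sys} are called admissible curves, and the infimum of $l$ is the distance $d(q_0,q_1)$. Minimizers are always parametrized by arc length. The left translations
\[
(x,y,z)\mapsto(x'+x\cosh z'+y\sinh z',\ y'+x\sinh z'+y\cosh z',\ z'+z)
\]
take admissible curves to admissible curves with the same controls.

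\subsection{Known Results}

The normal Hamiltonian of the Pontryagin Maximum Principle is $\frac12(f^2(z)+p_z^2)$, where
\[
f(z)=p_x\cosh z+p_y\sinh z
\]
and the momenta $p_x,p_y$ are constant. From now on $p_z$ denotes the initial value of the third momentum. The unit speed geodesics $\Exp(\lambda,t)=(x_t,y_t,z_t)$ issuing from $q_0$ are indexed by the cylinder $C=\{\lambda=(p_x,p_y,p_z)\mid p_x^2+p_z^2=1\}$ and solve
\begin{equation}\label{eq:geo}
\dot x=f(z)\cosh z,\quad \dot y=f(z)\sinh z,\quad \ddot z=-f(z)f'(z),\quad \dot z^2+f^2(z)=1,\quad \dot z_0=p_z.
\end{equation}
The substitution $f(z)=\cos\frac\gamma2$, $\dot z=\sin\frac\gamma2$, $f'(z)=-\frac c2$ gives the pendulum $\dot\gamma=c$, $\dot c=-\sin\gamma$ of \cite{BSB3}, with $\gamma\in\mathbb{R}/4\pi\mathbb{Z}$. The controls determine $\gamma$ and hence $c$, so different $\lambda$ give different geodesics. The energy of the pendulum,
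\[
\mathcal{E}=\tfrac12c^2-\cos\gamma=1-2(p_x^2-p_y^2),
\]
divides $C$ into the sets
\begin{gather*}
C_1=\{-1<\mathcal{E}<1\},\qquad C_2=\{\mathcal{E}>1\},\qquad C_3=\{|p_x|=|p_y|\ne0\},\\
C_4=\{(\pm1,0,0)\},\qquad C_5=\{(0,0,\pm1)\}.
\end{gather*}
The modulus $k\in(0,1)$ is given by $k^2=(\mathcal{E}+1)/2$ on $C_1$ and by $k^2=2/(\mathcal{E}+1)$ on $C_2$. We write $K(k)$, $E(k)$ for the complete elliptic integrals and put $a(k)=E(k)-(1-k^2)K(k)$.

The cut time $\tcut(\lambda)$ is the supremum of those $t$ for which $\Exp(\lambda,\cdot)$ is a minimizer on $[0,t]$. A time $t>0$ is conjugate if $(\lambda,t)$ is a critical point of $\Exp:C\times\mathbb{R}_+\to M$, and $\tconj(\lambda)$ is the infimum of the conjugate times. The cut locus and the first conjugate locus are
\[
\Cut=\{\Exp(\lambda,\tcut(\lambda))\mid \tcut(\lambda)<\infty\},\quad
\Conj=\{\Exp(\lambda,\tconj(\lambda))\mid \tconj(\lambda)<\infty\}.
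\]
The first Maxwell set $\Max$ consists of the points reached from $q_0$ by more than one minimizer.

The distribution in \eqref{eq:sys} is contact, so there are no nonconstant abnormal trajectories. The structure is complete because it is left-invariant. We quote two textbook facts valid in this setting \cite{ABB,AS}.
\begin{description}
\item[F1] (Rashevsky--Chow, Filippov, Pontryagin.) The distance is finite and continuous, every $q_1\neq q_0$ is reached by a minimizer, and every minimizer from $q_0$ has the form $\Exp(\lambda,\cdot)$ with $\lambda\in C$.
\item[F2] (Jacobi condition; \cite[Ch.~8]{ABB}, \cite[Ch.~21]{AS}.) One has $\tconj(\lambda)>0$. The geodesic $\Exp(\lambda,\cdot)$ is locally optimal on $[0,t]$ if $t<\tconj(\lambda)$, and is not locally optimal if $t>\tconj(\lambda)$. Here locally optimal means shortest among the admissible curves with the same endpoints and $L^2$-close controls.
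\end{description}
By F1, a geodesic with finite cut time is a minimizer on the closed interval $[0,\tcut]$. By F2, $\tcut\le\tconj$. We use F2 only for assertions about conjugate points and non-degeneracy of $\Exp$.

The following consequences are standard. Put $\lambda_s=(f(z_s),f'(z_s),\dot z_s)\in C$. This covector has the same energy as $\lambda$, and $t\mapsto\Exp(\lambda,s+t)$ is a left translate of $t\mapsto\Exp(\lambda_s,t)$.

\begin{lemma}\label{lem:std}
Let $\lambda\in C$.
\begin{enumerate}
\item[(1)] If $0<t<\tcut(\lambda)$, then $\Exp(\lambda,\cdot)$ is the only minimizer from $q_0$ to $\Exp(\lambda,t)$.
\item[(2)] If $s>0$, then $\tcut(\lambda)\le s+\tcut(\lambda_s)$ and $\tconj(\lambda)\le s+\tconj(\lambda_s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $t'\in(t,\tcut(\lambda))$. Any minimizer to $\Exp(\lambda,t)$, followed by the arc $\Exp(\lambda,\cdot)|_{[t,t']}$, is again a minimizer. By F1 it is a geodesic, hence analytic. It agrees with $\Exp(\lambda,\cdot)$ on $[t,t']$, and therefore everywhere.

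(2) A subarc of an optimal arc is optimal, which gives the first inequality. A subarc of a locally optimal arc is locally optimal, which by F2 gives the second.
\end{proof}

\section{Computation of the Cut Time}

Define $\bt:C\to(0,+\infty]$ by
\begin{equation}\label{eq:t}
\bt(\lambda)=
\begin{cases}
4K(k),&\lambda\in C_1,\\
4kK(k),&\lambda\in C_2,\\
2\pi,&\lambda\in C_4,\\
+\infty,&\lambda\in C_3\cup C_5.
\end{cases}
\end{equation}
This is a function of the energy alone. It is continuous, since $K(0)=\pi/2$ and $K(k)\to+\infty$ as $k\to1$. We prove that $\tcut=\bt$ in three steps:
\begin{enumerate}
\item we compute the point reached by a geodesic at the time $\bt(\lambda)$, when this time is finite;
\item we show that no admissible curve reaches this point with smaller length;
\item we show that the geodesic is not optimal afterwards, and treat the case $\bt(\lambda)=+\infty$ as a limit.
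\end{enumerate}

\subsection{Geodesics over One Period}

Let $\lambda\in C_1\cup C_2\cup C_4$, that is, $|p_x|\ne|p_y|$. To treat all cases together, put
\[
w=\cosh\quad\text{on } C_1\cup C_4,\qquad w=\sinh\quad\text{on } C_2.
\]
Then $f(z)=\sigma\mu\,w(z-m)$ with $\mu=|p_x^2-p_y^2|^{1/2}$ and unique $\sigma=\pm1$, $m\in\mathbb{R}$. Since $|f(0)|\le1$, we have $1/\mu=w(r)$ for a unique $r\ge|m|$. Thus
\begin{equation}\label{eq:f}
f(z)=\sigma\,\frac{w(z-m)}{w(r)},\qquad |m|\le r,\quad w(r)>0.
\end{equation}
Conversely, every quadruple $(w,\sigma,m,r)$ as in \eqref{eq:f} occurs. It determines $p_x$ and $p_y$, and it determines $p_z=\pm\sqrt{1-f^2(0)}$ up to sign. In particular,
\begin{equation}\label{eq:pz}
p_z=0\iff|m|=r.
\end{equation}
The set $C_4$ corresponds to $r=0$. We have $k^2=1-\mu^2$ on $C_1$ and $k^{-2}=1+\mu^2$ on $C_2$, so $k=\tanh r$ in both cases.

For either choice of $w$ and for $r>0$, define
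\begin{gather*}
T(r)=2\int_{-r}^{r}\frac{w(r)\,d\zeta}{\sqrt{w^2(r)-w^2(\zeta)}},\qquad
\rho(r)=2\int_{-r}^{r}\frac{w^2(\zeta)\,d\zeta}{\sqrt{w^2(r)-w^2(\zeta)}},\\
A(r)=2\int_{-r}^{r}\sqrt{1-\frac{w^2(\zeta)}{w^2(r)}}\;d\zeta .
\end{gather*}

\begin{lemma}\label{lem:int}
Let $r>0$ and $k=\tanh r$.
\begin{enumerate}
\item[(1)] If $w=\cosh$, then $T=4K(k)$ and $\rho=4E(k)/\sqrt{1-k^2}$.\\
If $w=\sinh$, then $T=4kK(k)$ and $\rho=4a(k)/\sqrt{1-k^2}$.
\item[(2)] $\rho'(r)>0$, and $\rho(r)\to+\infty$ as $r\to+\infty$.
\item[(3)] $T=\rho/w+A$ and $A'=w'\rho/w^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $w^2(r)-w^2(\zeta)=\sinh^2r-\sinh^2\zeta$. Substitute $\sinh\zeta=\sinh r\cos\theta$ and put
\[
\Delta=\cosh\zeta=\sqrt{1+\sinh^2r\cos^2\theta}=\cosh r\,\sqrt{1-k^2\sin^2\theta}.
\]
Then $T=4w(r)\int_0^{\pi/2}\Delta^{-1}d\theta$ and
\[
\rho=4\int_0^{\pi/2}\Delta\,d\theta\quad(w=\cosh),\qquad
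\rho=4\int_0^{\pi/2}(\Delta-\Delta^{-1})\,d\theta\quad(w=\sinh).
\]
This gives (1). It also gives (2), because $\partial\Delta/\partial r>0$ for $\theta<\pi/2$ and $\Delta\ge\max(1,\sinh r\cos\theta)$.

The first identity in (3) is obtained by adding the integrands. For the second, note that for $0<|\zeta|<r$
\[
\sqrt{1-\frac{w^2(\zeta)}{w^2(r)}}=\int_{|\zeta|}^{r}\frac{w'(s)}{w^2(s)}\,\frac{w^2(\zeta)}{\sqrt{w^2(s)-w^2(\zeta)}}\,ds .
\]
The integrand is positive. Integrating in $\zeta$ and changing the order of integration, we get $A(r)=\int_0^r w'(s)\rho(s)w^{-2}(s)\,ds$.
\end{proof}

We extend $T,\rho,A$ to $r=0$ by continuity. Then $A(0)=0$, while $T(0)=\rho(0)$ equals $2\pi$ for $w=\cosh$ and $0$ for $w=\sinh$. Thus $\bt(\lambda)=T(r)$ on all of $C_1\cup C_2\cup C_4$. On this set define
\begin{equation}\label{eq:Phi}
\Phi(\lambda)=\sigma\rho(r)\,\bigl(w(m),\,w'(m),\,0\bigr)\in M .
\end{equation}

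\begin{lemma}\label{lem:period}
If $\lambda\in C_1\cup C_2$, then $z_t$ has least period $\bt(\lambda)$, and the zeros of $\dot z_t$ form an arithmetic progression with step $\bt(\lambda)/2$. If $\lambda\in C_1\cup C_2\cup C_4$, then
\[
\Exp(\lambda,n\bt(\lambda))=n\,\Phi(\lambda),\qquad n=1,2,\dots
\]
\end{lemma}

\begin{proof}
For $\lambda\in C_4$ the geodesic is $(\sigma t,0,0)$ and the claim is clear. Let $r>0$ and $\zeta=z-m$. By \eqref{eq:geo}, $\zeta$ moves in a potential well with $\dot\zeta^2=1-w^2(\zeta)/w^2(r)$. The right-hand side is positive on $(-r,r)$ and has simple zeros at $\pm r$. So $\zeta$ oscillates between $-r$ and $r$, and each passage takes the time $T(r)/2$. By the addition formulas,
\[
(\cosh z,\sinh z)=w(\zeta)\,\bigl(w(m),w'(m)\bigr)+w'(\zeta)\,\bigl(w'(m),w(m)\bigr).
\]
Since $ww'$ is odd, the increment of $(x,y)$ over any period is
\[
2\sigma\int_{-r}^{r}\frac{w(\zeta)\,(\cosh z,\sinh z)}{\sqrt{w^2(r)-w^2(\zeta)}}\,d\zeta
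=\sigma\rho(r)\,\bigl(w(m),w'(m)\bigr).\qedhere
\]
\end{proof}

\subsection{Lower Bound on Length}

The next inequality is the main step of the proof.

\begin{proposition}\label{prop:main}
Let $\lambda\in C_1\cup C_2\cup C_4$. Every admissible curve from $q_0$ to $\Phi(\lambda)$ has length $l\ge\bt(\lambda)$.
\end{proposition}

\begin{proof}
Let $(w,\sigma,m,r)$ be the parameters of $\lambda$, and write $\Phi(\lambda)=(X,Y,0)$. Let $[\bar m-\bar r,\bar m+\bar r]$ be the range of $z$ along the given curve. Then $w(\bar r)>0$. Indeed, otherwise $w=\sinh$ and $z\equiv0$, so that $y\equiv0$, whereas $Y=\sigma\rho(r)\cosh m\ne0$. Put
\[
g(z)=\sigma\,\frac{w(z-\bar m)}{w(\bar r)}.
\]
Along the curve $|g(z)|\le1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sqrt{u_1^2+u_2^2}\ \ge\ g(z)\,u_1+\sqrt{1-g^2(z)}\;|\dot z| .
\end{equation}
We integrate the two terms on the right separately.

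By \eqref{eq:sys}, the integral $\int w(z-\bar m)u_1\,dt$ equals $X\cosh\bar m-Y\sinh\bar m$ if $w=\cosh$, and $Y\cosh\bar m-X\sinh\bar m$ if $w=\sinh$. In both cases \eqref{eq:Phi} yields
\[
\int_0^{t_1}g(z)\,u_1\,dt=\frac{\rho(r)\cosh(m-\bar m)}{w(\bar r)}\ \ge\ \frac{\rho(r)}{w(\bar r)} .
\]

The integral of the second term is the total variation of $t\mapsto G(z(t))$, where $G(z)=\int_{\bar m-\bar r}^{z}\sqrt{1-g^2(\zeta)}\,d\zeta$. This function of $t$ takes the values $0$ and $A(\bar r)/2$, and it has equal values at $t=0$ and $t=t_1$. Its total variation is therefore at least $A(\bar r)$.

Hence $l\ge F(\bar r)$, where
\[
F(s)=\frac{\rho(r)}{w(s)}+A(s),\qquad s\ge0,\quad w(s)>0 .
\]
The function $F$ is continuous, and by Lemma~\ref{lem:int}(3)
\[
F'(s)=\frac{w'(s)}{w^2(s)}\,\bigl(\rho(s)-\rho(r)\bigr),\qquad s>0 .
\]
As $\rho$ increases, $F$ attains its minimum at $s=r$. Consequently $l\ge F(r)=T(r)=\bt(\lambda)$.
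\end{proof}

\subsection{Cut Time}

\begin{theorem}\label{thm:cut}
For every $\lambda\in C$ we have $\tcut(\lambda)=\bt(\lambda)$, where $\bt$ is given by \eqref{eq:t}.
\end{theorem}

\begin{proof}
\emph{Lower bound.} For $\lambda\in C_1\cup C_2\cup C_4$, Lemma~\ref{lem:period} and Proposition~\ref{prop:main} give $\tcut(\lambda)\ge\bt(\lambda)$. Let $\lambda\in C_3\cup C_5$. By slightly increasing $|p_y|$ we obtain covectors $\lambda^j\in C_2$ with $\lambda^j\to\lambda$, and so $\bt(\lambda^j)\to+\infty$. For fixed $t$ and large $j$ we have $d(q_0,\Exp(\lambda^j,t))=t$. In the limit $d(q_0,\Exp(\lambda,t))=t$, so $\tcut(\lambda)=+\infty$.

\emph{Upper bound.} Let $\lambda\in C_1\cup C_2$ and $p_z\ne0$. The two covectors $(p_x,p_y,\pm p_z)$ have the same parameters $(w,\sigma,m,r)$, so they give two different minimizers to $\Phi(\lambda)$. By Lemma~\ref{lem:std}(1), $\tcut(\lambda)\le\bt(\lambda)$.

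If $\lambda\in C_1\cup C_2$ and $p_z=0$, then $\dot z_s\ne0$ for all small $s>0$. The previous case applies to $\lambda_s$, and Lemma~\ref{lem:std}(2) gives $\tcut(\lambda)\le s+\bt(\lambda)$. Now let $s\to0$.

Finally, let $\lambda\in C_4$ and $t>2\pi$. By Lemma~\ref{lem:int}(2) there is $\lambda'\in C_1$ with the same $\sigma$, with $m=0$ and with $\rho(r)=t$. Its geodesic is a minimizer to $\Phi(\lambda')=(\sigma t,0,0)=\Exp(\lambda,t)$. By Lemma~\ref{lem:std}(1), $\tcut(\lambda)\le t$. Hence $\tcut(\lambda)\le2\pi$.
\end{proof}

\section{Global Structure of the Exponential Mapping}

\subsection{Cut Locus and Maxwell Set}

By Theorem~\ref{thm:cut} and Lemma~\ref{lem:period}, the cut locus is the image of $\Phi$. Let $\Gamma\subset\Cut$ be the set of the points $\Phi(\lambda)$ with $p_z=0$. By \eqref{eq:pz} and Lemma~\ref{lem:int}(1), it consists of the two points $(\pm2\pi,0,0)$ and the eight curves
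\begin{equation}\label{eq:Gamma}
\frac{4a(k)}{1-k^2}\,(\pm k,\pm1,0),\qquad \frac{4E(k)}{1-k^2}\,(\pm1,\pm k,0),\qquad k\in(0,1),
\end{equation}
with independent signs. These are the point $P$ and the curves $\gamma_2,\gamma_3$ of \cite{BSB3}, together with their reflections. For $|x|\ne|y|$ put
\[
\kappa=\frac{\min(|x|,|y|)}{\max(|x|,|y|)},\qquad
B(x,y)=\begin{cases}4E(\kappa)/(1-\kappa^2),&|x|>|y|,\\[2pt] 4a(\kappa)/(1-\kappa^2),&|x|<|y|.\end{cases}
\]

\begin{theorem}\label{thm:locus}
We have $\Cut=\Max\sqcup\Gamma$, and
\begin{align*}
\Max&=\{(x,y,0)\mid |x|\ne|y|,\ \max(|x|,|y|)>B(x,y)\},\\
\Gamma&=\{(x,y,0)\mid |x|\ne|y|,\ \max(|x|,|y|)=B(x,y)\}.
\end{align*}
The minimizers to a cut point $\Phi(\lambda)$ are exactly the geodesics with the covectors $(p_x,p_y,\pm p_z)$, taken on $[0,\bt(\lambda)]$. Moreover, $\Cut=\mathrm{cl}(\Max)\setminus\{q_0\}$ and $\Gamma=\partial(\Max)\setminus\{q_0\}$, where the boundary is taken in the plane $z=0$.
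\end{theorem}

\begin{proof}
A point $(x,y)$ with $|x|\ne|y|$ has a unique representation $\sigma R\,(w(m),w'(m))$ with $w\in\{\cosh,\sinh\}$, $\sigma=\pm1$, $m\in\mathbb{R}$ and $R>0$. Since $\rho$ is strictly increasing, $\Phi(\lambda)$ determines $(w,\sigma,m,r)$. So it determines $\lambda$ up to the sign of $p_z$.

Let a minimizer $\Exp(\lambda',\cdot)$ end at $\Phi(\lambda)$. Its length is $\bt(\lambda)$, so $\bt(\lambda)\le\bt(\lambda')$. If this inequality were strict, Lemma~\ref{lem:std}(1) would give $\lambda'=\lambda$, a contradiction. Thus $\Phi(\lambda')=\Phi(\lambda)$, which proves the assertion on minimizers. A point outside $\Cut\cup\{q_0\}$ is reached by a minimizer before its cut time, and this minimizer is unique by Lemma~\ref{lem:std}(1). Therefore $\Max=\Cut\setminus\Gamma$.

By \eqref{eq:pz} and Lemma~\ref{lem:int}(2), the point $\sigma R\,(w(m),w'(m),0)$ lies in $\Max$ if and only if $R>\rho(|m|)$, and in $\Gamma$ if and only if $R=\rho(|m|)$. These are the stated conditions, because $\kappa=\tanh|m|$, $\max(|x|,|y|)=R\cosh m$ and $B=\rho(|m|)\cosh m$.

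The last assertion holds because $B$ is continuous, is constant on rays from the origin, and tends to $+\infty$ as $\kappa\to1$.
\end{proof}

\subsection{Conjugate Points in the Plane $z=0$}

\begin{lemma}\label{lem:return}
Let $\lambda\in C$ and $t>0$. Then $z_t=0$ if and only if $\dot z_{t/2}=0$ or $t=n\bt(\lambda)$ for some integer $n\ge1$.
\end{lemma}

\begin{proof}
We use uniqueness of solutions of $\ddot z=-f(z)f'(z)$, which is invariant under shifts and reversal of time. If $\dot z_{t/2}=0$, then $z_{t-s}\equiv z_s$, so $z_t=0$. If $t=n\bt(\lambda)$, then $z_t=0$ by Lemma~\ref{lem:period}.

Conversely, let $z_t=0$. Then $\dot z_t=\pm\dot z_0$ by \eqref{eq:geo}. With the minus sign, $z_{t-s}\equiv z_s$, so $\dot z_{t/2}=0$. With the plus sign, $t$ is a period of $z$. On $C_1\cup C_2$ this means $t=n\bt(\lambda)$, and on $C_4$ we have $\dot z\equiv0$. In the remaining cases $z$ is not periodic: on $C_3$ we have $f(z)=p_xe^{\pm z}$, so that $\ddot z$ never vanishes, and on $C_5$ we have $z_t=\pm t$.
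\end{proof}

\begin{proposition}\label{prop:conj}\leavevmode
\begin{enumerate}
\item[(1)] Let $\lambda\in C_1\cup C_2\cup C_4$ and let $n\ge1$ be an integer. The time $n\bt(\lambda)$ is conjugate if and only if $p_z=0$.
\item[(2)] $\Conj\cap\{z=0\}=\Gamma$. In particular, $\Conj\cap\Cut=\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) On the open set $C_1\cup C_2$ the functions $m,r,\bt$ are smooth. Differentiate the identity $\Exp(\lambda,n\bt(\lambda))=n\Phi(\lambda)$. We find that the image of $d\,\Exp$ at $(\lambda,n\bt(\lambda))$ is spanned by the image of $d\Phi$ and the velocity of the geodesic. The former lies in the plane $z=0$, and the latter has $z$-component $p_z$. So the time is conjugate if $p_z=0$.

If $p_z\ne0$, then $(p_x,p_y)=\sigma(w(-m),w'(-m))/w(r)$ are local coordinates on $C$, and hence so are $(r,m)$. By \eqref{eq:Phi}, the Jacobian of $\Phi$ in these coordinates is $\pm\rho\rho'\ne0$. So the image of $d\Phi$ is the whole plane, and the time is not conjugate.

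A covector $(\pm1,0,0)\in C_4$ is the limit of the covectors $(\pm1,p_y,0)\in C_1$ as $p_y\to0$. The critical set of $\Exp$ is closed and $\bt$ is continuous, so $2\pi n$ is a conjugate time for it.

(2) Since $\bt=\tcut\le\tconj$, item (1) gives
\begin{equation}\label{eq:first}
\bt(\lambda)<\infty,\quad p_z=0\quad\Longrightarrow\quad\tconj(\lambda)=\bt(\lambda).
\end{equation}
Hence $\Gamma\subset\Conj\cap\{z=0\}$. Conversely, suppose that $t^*=\tconj(\lambda)$ is finite and $z_{t^*}=0$. Then $\bt(\lambda)\le t^*$, and $t^*$ is itself a conjugate time because the critical set is closed. By \eqref{eq:first} it suffices to show that $p_z=0$. This is clear on $C_4$, and it follows from (1) if $t^*$ is a multiple of $\bt(\lambda)$.

In the remaining case $\lambda\in C_1\cup C_2$, $t^*>\bt(\lambda)$, and $\dot z_{t^*/2}=0$ by Lemma~\ref{lem:return}. By Lemma~\ref{lem:period}, $\dot z_s=0$ also for $s=(t^*-\bt(\lambda))/2>0$. Apply \eqref{eq:first} to $\lambda_s$. Lemma~\ref{lem:std}(2) then gives $t^*\le s+\bt(\lambda)<t^*$, so this case does not occur.
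\end{proof}

\subsection{Diffeomorphic Domains and Optimal Synthesis}

Put
\[
N^\circ=\{(\lambda,t)\in C\times\mathbb{R}_+\mid t<\bt(\lambda)\},\qquad
\Rest=\{z=0\}\setminus(\Cut\cup\{q_0\}).
\]
Let $D_1$, $D_2$, $D_0$ be the subsets of $N^\circ$ on which $\dot z_{t/2}=\sin(\gamma_{t/2}/2)$ is positive, negative and zero, respectively.

\begin{theorem}\label{thm:diffeo}
The mapping $\Exp:N^\circ\to M\setminus(\Cut\cup\{q_0\})$ is a diffeomorphism. It takes $D_1$ onto $\{z>0\}$, $D_2$ onto $\{z<0\}$, and $D_0$ onto $\Rest$.
\end{theorem}

\begin{proof}
The set $N^\circ$ is open since $\bt$ is continuous. On it, $\Exp$ is injective by Theorem~\ref{thm:cut} and Lemma~\ref{lem:std}(1), and non-degenerate because $\tcut\le\tconj$. By F1, its image contains every point outside $\Cut\cup\{q_0\}$. The image omits $q_0$, since $d(q_0,\Exp(\lambda,t))=t>0$. It omits $\Cut$, since by Theorem~\ref{thm:locus} minimizers reach cut points only at their cut time. This proves the first assertion.

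For the second we show that $z_t$ and $\dot z_{t/2}$ have the same sign on $N^\circ$. By Lemma~\ref{lem:return} they vanish together. Let $\dot z_{t/2}\ne0$ and $0<s\le t/2$. The same lemma, applied to $\lambda_{t/2-s}$ and the time $2s<\bt(\lambda)$, shows that $z_{t/2+s}-z_{t/2-s}\neq0$. This difference has the sign of $\dot z_{t/2}$ for small $s$, and hence also for $s=t/2$, where it equals $z_t$.
\end{proof}

\begin{remark}
The forty strata of \cite{BSB3} can be read off from these results. Fixing $w$, $\sigma$, and the signs ($+$, $-$ or $0$) of $m$ and $p_z$ divides the surface $t=\bt(\lambda)$ into $34$ pieces. By \eqref{eq:Phi} and Lemma~\ref{lem:int}(2), each is mapped diffeomorphically onto its image. The other six are the two segments of $D_0$ with $\lambda\in C_4$ and the four components of their complement in $D_0$. Theorem~\ref{thm:diffeo} applies to them.
\end{remark}

\begin{theorem}\label{thm:syn}
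The set $M\setminus\{q_0\}$ is the disjoint union of $\{z\ne0\}\cup\Rest$, $\Max$ and $\Conj\cap\Cut$. The minimizers from $q_0$ to $q_1$ are as follows.
\begin{enumerate}
\item[(1)] If $q_1\in\{z\ne0\}\cup\Rest$, there is exactly one minimizer. Along it, $q_1$ is neither a cut point nor a conjugate point.
\item[(2)] If $q_1\in\Max$, there are exactly two minimizers. Along each of them, $q_1$ is a cut point and is not conjugate.
\item[(3)] If $q_1\in\Conj\cap\Cut$, there is exactly one minimizer, so $q_1$ is not a Maxwell point. Along this minimizer, $q_1$ is both a cut point and a conjugate point.
\end{enumerate}
\end{theorem}

\begin{proof}
The decomposition follows from Theorem~\ref{thm:locus} and Proposition~\ref{prop:conj}(2). In case (1), Theorem~\ref{thm:diffeo} gives $q_1=\Exp(\lambda,t)$ with $t<\tcut(\lambda)\le\tconj(\lambda)$, and Lemma~\ref{lem:std}(1) gives uniqueness. In cases (2) and (3) we have $q_1=\Phi(\lambda)$, with $p_z\ne0$ and $p_z=0$ respectively. Theorem~\ref{thm:locus} lists the minimizers, and Proposition~\ref{prop:conj}(1) with $n=1$ decides whether $q_1$ is conjugate along them.
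\end{proof}

In every case the optimal controls are $u_1=f(z_t)$, $u_2=\dot z_t$. Off the cut locus, the covector is given by the inverse of the diffeomorphism of Theorem~\ref{thm:diffeo}. For $q_1=(x,y,0)\in\Cut$, the parameters $w,\sigma,m$ are explicit from \eqref{eq:Phi}, the parameter $r$ is the unique root of $\rho(r)=\sqrt{|x^2-y^2|}$, and $d(q_0,q_1)=T(r)$.

\section{Conclusion}

We have recovered the cut time, the cut locus, the diffeomorphic domains of the exponential mapping and the optimal synthesis of \cite{BSB3}, for all covectors and all terminal points. Global optimality comes from the pointwise inequality \eqref{eq:CS} and the monotonicity of the function $\rho$. The absence of conjugate points before the time $\bt(\lambda)$ and the injectivity of the exponential mapping, which the original proof had to establish first, are here consequences of optimality.

\end{document}
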